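# SHARP WIDTH-FREE BOUNDS FOR META LEARNING WITH LINEAR HEADS AND OVERLAPPING INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a representation is learned from $n$ random tasks with $m$ examples each, the classical bounds divide its complexity by $n$ rather than by $mn$. Guan & Lu (2022) removed the term responsible, by assuming that every hypothesis space is closed under bijections between tasks. We determine the size of this term without closure. The features and the scalar linear heads are bounded in Euclidean norm, and the input marginals have bounded densities with respect to one distribution. The labels are arbitrary. For a bounded loss of Hölder smoothness $\alpha\in[1,2]$, the term is $\tilde{\mathcal O}(n^{-\alpha/(2\alpha+2)})$, uniformly over all feature maps of all dimensions. This gives a bound for deep networks with normalized features in which the spectral complexity appears only over $\sqrt{mn}$. The exponent is exact for $L_\alpha$ regression with $1\le\alpha<2$, and for the Huber loss at $\alpha=2$. For these losses, no rule that selects a representation from the given family has a better worst-case exponent. The squared loss is an exception: with identical input marginals, its rate is $\tilde\Theta(n^{-1/2})$.

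## 1 INTRODUCTION

A common way to learn from related tasks is to train one feature map on all of them, freeze it, and fit a linear head on each new task. The feature map is large and the head is simple. One therefore hopes that all $mn$ training examples help to pay for the feature map, even when the number $n$ of tasks is modest.

In the model of Baxter (2000), the tasks are drawn independently from an environment, and the generalization gap has two parts. The *sample term* accounts for seeing only $m$ examples of each task. In it, the complexity of the feature maps is divided by $mn$. The *task term* accounts for seeing only $n$ tasks. In the bounds of Baxter (2000) and Maurer et al. (2016), it contains the complexity of the feature maps divided by $n$ alone. These bounds are vacuous when that complexity exceeds the number of tasks.

Guan & Lu (2022) sought a bound for deep networks that uses all $mn$ examples and does not count parameters. They identified the task term as the obstacle. They assumed that the tasks are related by measure-preserving bijections and that each hypothesis space is closed under these bijections. Each space then has exactly the same optimal risk on every task, so the task term is zero. This leaves open how large the term is when a representation may suit some tasks better than others.

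We answer this question for tasks whose inputs overlap. The answer depends neither on the capacity of the network nor, beyond a threshold, on its output dimension. It does depend on the loss. Our contributions are as follows. All concern scalar linear heads and features of norm at most one.

**(1)** For a bounded loss of smoothness $\alpha\in[1,2]$ and input marginals dominated by a constant multiple of one distribution, we bound the task term by $\tilde{\mathcal O}(n^{-\alpha/(2\alpha+2)})$ for every family of feature maps. For networks of spectral complexity $R$, the whole gap is
$$
\tilde{\mathcal O}\Big(\frac{R}{\sqrt{mn}}+\frac1{\sqrt m}+n^{-\frac{\alpha}{2\alpha+2}}\Big).
$$
No closure, realizability or task diversity is assumed.

**(2)** We prove matching lower bounds for $L_\alpha$ regression with $1\le\alpha<2$ and for Huber regression with $\alpha=2$. With $d$ features, the worst-case task term is $\min\{\sqrt{d/n},\,n^{-\alpha/(2\alpha+2)}\}$, up to a factor $n^{o(1)}$. When $d$ is unrestricted, the lower bound also applies to the excess risk of every rule that selects a member of the family, even with unlimited data per task.

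**(3)** For the squared loss with identical input marginals, we prove the rate $\tilde\Theta(n^{-1/2})$. Thus the exponent for $L_\alpha$ regression rises from $1/4$ towards $1/3$ as $\alpha$ goes from $1$ to $2$, and jumps to $1/2$ at least squares.

## 2 RELATED WORK

**Meta Learning Theory**. Baxter (2000) bounds the task term by a covering number that grows with the number of network weights. Maurer et al. (2016) replace it by a Gaussian complexity of the feature class. Pentina & Ben-David (2015) treat kernel families of finite pseudodimension, and Maurer (2009) gives dimension-free bounds for linear feature maps followed by ridge regression. Aliakbarpour et al. (2024) and Alon et al. (2024) study how few examples per task suffice. Their bounds on the number of tasks for selecting a representation depend on the family. Our bound on the task term holds for all families of bounded feature maps at once.

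**Task Relatedness**. Ben-David & Schuller (2003) relate tasks by transformations of the input, and Guan & Lu (2022) extend this to transformations of input–label pairs. Both need a closure property. Du et al. (2021) and Tripuraneni et al. (2020) pool all $mn$ examples under a well-specified shared representation and a diversity condition. Xu & Tewari (2021) show that diversity can require exponentially many tasks for nonlinear heads. Cai et al. (2026) obtain sharp rates for estimating a shared subspace. We place a condition only on the input marginals. Appendix C gives a closer comparison.

**Proof Techniques**. Bounding a packing by restricting it to a random sample goes back to Dudley (1978), and Aaronson et al. (2014) use related subsampling for two-prover games. Lemma 1 uses the matrix exponentiated gradient potential of Tsuda et al. (2005), in the manner of online learning of quantum states (Aaronson et al., 2018). Our lower bound is inspired by Merlin–Arthur protocols for reading one entry of a table (Aaronson & Wigderson, 2009; Chakrabarti et al., 2009). It uses the local decoding of polynomials along lines (Beaver & Feigenbaum, 1990). Feldman (2016) used codes for lower bounds on uniform convergence in convex optimization.

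## 3 PRELIMINARY

The spaces $X$ and $Y$ are standard Borel. Suprema over families are assumed measurable, as is automatic for countable families. Constants $c,C>0$ depend only on the parameters $\alpha,K$ of Definition 1 and may change between lines. Proofs are in Appendix B.

### 3.1 META LEARNING

A *task* is a probability measure $P$ on $X\times Y$, with input marginal $\mu_P$. An *environment* is a probability measure $Q$ on tasks. We draw $\mathbf P=(P_1,\dots,P_n)\sim Q^n$, and then $m$ independent examples $(x_{ij},y_{ij})$ from each $P_j$. The whole sample is denoted by $\mathbf z$.

A *feature map* is a measurable map $f$ from $X$ into the Euclidean unit ball of some finite dimension. It defines the hypothesis space
$$
\mathcal H_f=\{x\mapsto\langle w,f(x)\rangle:\|w\|\le1\}.
$$
For a loss $l:[-1,1]\times Y\to\mathbb R$, put
$$
er_P(\mathcal H_f)=\min_{\|w\|\le1}\mathbb E_P\,l(\langle w,f(x)\rangle,y),\qquad er_Q(\mathcal H_f)=\mathbb E_{P\sim Q}\,er_P(\mathcal H_f),
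$$
$$
\hat{er}_{\mathbf P}(\mathcal H_f)=\frac1n\sum_{j=1}^n er_{P_j}(\mathcal H_f),\qquad
\hat{er}_{\mathbf z}(\mathcal H_f)=\frac1n\sum_{j=1}^n\min_{\|w\|\le1}\frac1m\sum_{i=1}^m l(\langle w,f(x_{ij})\rangle,y_{ij}).
$$
The **task term** of a family $\mathcal F$ of feature maps is
$$
\Delta_n(\mathcal F,Q)=\mathbb E\sup_{f\in\mathcal F}\big|\hat{er}_{\mathbf P}(\mathcal H_f)-er_Q(\mathcal H_f)\big|.
$$

**Definition 1** *(Regular Loss) Let $1\le\alpha\le2$. A measurable loss is $\alpha$-regular with constant $K$ if there is a measurable function $l'$ such that $|l|\le K$, $|l'|\le K$, and*
$$
|l(u',y)-l(u,y)-l'(u,y)(u'-u)|\le K|u'-u|^\alpha\qquad\text{for all }u,u',y.
$$

Bounded Lipschitz losses are $1$-regular, with $l'=0$. Bounded losses with a bounded Lipschitz derivative are $2$-regular. Every $\alpha$-regular loss is $3K$-Lipschitz. Other radii for the heads and features can be absorbed into $l$, which changes $K$.

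### 3.2 TASKS WITH OVERLAPPING INPUTS

**Definition 2** *(Dominated Environment) An environment is $B$-dominated if there is a probability measure $\mu$ on $X$ with $\mu_P\le B\mu$ for $Q$-almost every $P$.*

The learner need not know $\mu$ or $B$. The case $B=1$ means that all tasks have the same input marginal, as when one population of images is labeled for many purposes.

Some condition on the inputs is needed for a bound that is independent of $\mathcal F$. If every task is a point mass, the problem reduces to learning one task from $n$ examples, as Maurer et al. (2016) observe.

## 4 THEORETICAL RESULTS

Section 4.1 bounds the task term, and Section 4.2 applies the bound to deep networks. Section 4.3 proves that the exponent is optimal. Section 4.4 treats least squares.

### 4.1 A COVERING NUMBER BOUND FOR ALL FEATURE MAPS

The first ingredient says that the lengths of many images under a matrix have a short description, however many rows the matrix has.

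**Lemma 1** *Let $c_1,\dots,c_M\in\mathbb R^S$ have norm at most one, and let $0<\epsilon\le1$. The matrices with $S$ columns and Frobenius norm at most one can be divided into at most $(2M+1)^{4\epsilon^{-2}\ln(S+1)}$ classes so that any $A,A'$ in one class satisfy*
$$
\big|\|Ac_i\|-\|A'c_i\|\big|\le2\epsilon\qquad(1\le i\le M).
$$

We use it to cover the vectors of optimal risks. Let $\mathcal N(\epsilon,\Phi)$ be the covering number of $\Phi\subset\mathbb R^n$ in the norm $\|\phi\|_n=(n^{-1}\sum_j\phi_j^2)^{1/2}$. In what follows, $d=\infty$ means that the dimension is unrestricted.

**Proposition 1** *Let $l$ be $\alpha$-regular with constant $K$, and let $\mu_{P_j}\le B\mu$ for $j\le n$. Let $\Phi$ consist of the vectors $(er_{P_j}(\mathcal H_f)/(BK))_{j\le n}$, where $f$ ranges over all feature maps of dimension at most $d$. For $n^{-1/2}\le\epsilon\le1$,*
$$
\ln\mathcal N(C\epsilon,\Phi)\le C\,\frac{\min\{d,\epsilon^{-2/\alpha}\}}{\epsilon^2}\,\ln^2(en).
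$$

Chaining gives the main upper bound.

**Theorem 1** *Let $l$ be $\alpha$-regular and let $Q$ be $B$-dominated. For every family $\mathcal F$ of feature maps of dimension at most $d\le\infty$,*
$$
\Delta_n(\mathcal F,Q)\le CB\min\Big\{\sqrt{\frac dn}\,\ln^2(en),\ \Big(\frac{\ln^2(en)}{n}\Big)^{\frac{\alpha}{2\alpha+2}}\Big\}.
$$

The family need not be learnable on any single task, and its members need not be continuous.

### 4.2 SPECTRALLY-NORMALIZED BOUNDS WITHOUT CLOSURE

Let the inputs be vectors with $\|x\|\le b$. Let $\mathcal F$ consist of the networks
$$
f(x)=\sigma_L(A_L\cdots\sigma_1(A_1x)\cdots),\qquad \|A_i\|_{\rm op}\le s_i,\quad\|A_i^\top-M_i^\top\|_{2,1}\le b_i.
$$
The $M_i$ are fixed reference matrices, $\|\cdot\|_{2,1}$ is the sum of the column norms, and all layer dimensions are at most $D$. Each $\sigma_i$ is fixed, is $\rho_i$-Lipschitz, and satisfies $\sigma_i(0)=0$. We assume that $\sigma_L$ takes values in the unit ball. For example, it may end with the radial projection onto that ball. The spectral complexity of Bartlett et al. (2017) is
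$$
R=b\sqrt{\ln(2D^2)}\,\prod_{i=1}^Ls_i\rho_i\,\Big(\sum_{i=1}^L(b_i/s_i)^{2/3}\Big)^{3/2}.
$$

**Theorem 2** *Let $l$ be $\alpha$-regular, let $Q$ be $B$-dominated, and let $\mathcal F$ be this class of networks. Put*
$$
\varepsilon_{m,n}=\frac{R\ln(emn)}{\sqrt{mn}}+\frac1{\sqrt m}+B\Big(\frac{\ln^2(en)}{n}\Big)^{\frac{\alpha}{2\alpha+2}}.
$$
*Then $\sup_{f\in\mathcal F}|\hat{er}_{\mathbf z}(\mathcal H_f)-er_Q(\mathcal H_f)|$ has expectation at most $C\varepsilon_{m,n}$. With probability at least $1-\delta$, it is at most $C\varepsilon_{m,n}+C\sqrt{\ln(1/\delta)/n}$.*

**Corollary 1** *In the setting of Theorem 2, let $\hat f$ minimize $\hat{er}_{\mathbf z}(\mathcal H_f)$. Let $\hat h\in\mathcal H_{\hat f}$ minimize the empirical loss on $s$ examples of a new task $P\sim Q$. The expected risk of $\hat h$ on $P$ is at most*
$$
\inf_{f\in\mathcal F}er_Q(\mathcal H_f)+C\varepsilon_{m,n}+\frac{C}{\sqrt s}.
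$$

A larger network can therefore be paid for entirely by more examples of the existing tasks. The following claim is immediate from Definition 1.

**Claim 1** *The logistic loss with binary labels and the squared loss after a sigmoid with labels in $[0,1]$ are $2$-regular. Their task term is therefore $\tilde{\mathcal O}(Bn^{-1/3})$. The binary margin loss with a fixed margin is $1$-regular, and its task term is $\tilde{\mathcal O}(Bn^{-1/4})$.*

### 4.3 MATCHING LOWER BOUNDS

Let $Y=[-1,1]$. For $1\le\alpha<2$, put $l_\alpha(u,y)=|u-y|^\alpha$. Let $l_2$ be the Huber loss
$$
l_2(u,y)=\begin{cases}(u-y)^2,&|u-y|\le1/2,\\ |u-y|-1/4,&\text{otherwise.}\end{cases}
$$
Each $l_\alpha$ is convex and $\alpha$-regular. Write $\omega(n)=\exp(C\sqrt{\ln n}\,\ln\ln n)=n^{o(1)}$.

**Theorem 3** *Fix $\alpha\in[1,2]$ and the loss $l_\alpha$. The following hold for all sufficiently large $n$.*

*(a) For every $d\ge1$, there are a finite family $\mathcal F$ of feature maps of dimension at most $d$ and a $1$-dominated environment $Q$ with*
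$$
\Delta_n(\mathcal F,Q)\ge\frac1{\omega(n)}\min\Big\{\sqrt{\frac dn},\ n^{-\frac{\alpha}{2\alpha+2}}\Big\}.
$$

*(b) There is a finite family $\mathcal F$ with the following property. For every randomized rule that observes $P_1,\dots,P_n$ exactly and returns $\hat f\in\mathcal F$, some $1$-dominated environment satisfies*
$$
\mathbb E\,er_Q(\mathcal H_{\hat f})-\min_{f\in\mathcal F}er_Q(\mathcal H_f)\ge\frac1{\omega(n)}\,n^{-\frac{\alpha}{2\alpha+2}}.
$$

Minimizing $\hat{er}_{\mathbf P}$ has expected excess risk at most $2\Delta_n$. Hence, for $l_\alpha$ and fixed $B$, the worst-case number of fully observed tasks needed to select an $\epsilon$-optimal representation is $\epsilon^{-2-2/\alpha+o(1)}$. This is about $\epsilon^{-4}$ for the absolute loss and $\epsilon^{-3}$ for the Huber loss.

The construction has a finite input space. With one-hot inputs, its feature maps are one-layer networks of the kind in Section 4.2. Letting $m\to\infty$ shows that the last term of $\varepsilon_{m,n}$ cannot be replaced by a term that is independent of the network and has a larger exponent.

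### 4.4 WHEN IS THE PARAMETRIC RATE POSSIBLE?

The lower bound uses a point at which the curvature of the loss changes sharply. Least squares has constant curvature, and its rate is faster.

**Theorem 4** *Let $Y=[-1,1]$ and $l(u,y)=(u-y)^2$. For every $1$-dominated environment and every family of feature maps,*
$$
\Delta_n(\mathcal F,Q)\le C\,\frac{\ln^5(en)}{\sqrt n}.
$$
*There is also a family of two feature maps on which every selection rule has expected excess risk at least $c/\sqrt n$ in some $1$-dominated environment.*

## 5 CONCLUSIONS

For norm-bounded linear heads and overlapping inputs, the task term has a bound independent of the representation class. Over losses of smoothness $\alpha\in[1,2]$, its exact worst-case exponent is $\alpha/(2\alpha+2)$. Least squares with identical input marginals has exponent $1/2$, so its rate does not extend even to the Huber loss.

The results have limits. We do not determine the exponent of each individual loss: for the losses in Claim 1, we prove only upper bounds. Theorem 3(b) concerns rules that return a member of $\mathcal F$, and does not cover rules that combine networks or retrain them on the new task. We treat scalar predictions and do not claim that the dependence on $B$ is optimal.

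# APPENDIX

## A MOTIVATION OF THE EXPONENT

This section is an informal guide and is not used in the proofs. The exponent comes from counting how many bits of a feature map can influence the optimal risks at scale $\epsilon$. Table 1 gives the two factors in the count.

Table 1: The two factors in $\epsilon^{-2}\cdot\epsilon^{-2/\alpha}$.

| Factor | Upper bound | Lower bound |
|---|---|---|
| $\epsilon^{-2}$ | This many inputs suffice to estimate the risks of all heads. | The feature map stores this many codewords, and the labels select one. |
| $\epsilon^{-2/\alpha}$ | Beyond this many principal components, the loss is linear up to error $\epsilon$. | The optimal head can decode any requested bit from a codeword of this length. |

## B DETAILED PROOFS OF THE THEORETICAL RESULTS

Auxiliary symbols are local to each subsection, except that B.5 reuses the notation of B.2. We use symmetrization, contraction, bounded differences and Gaussian concentration in their standard forms (Boucheron et al., 2013). We also use Dudley's bound. For $\Phi\subset[-1,1]^n$, independent random signs $\xi_j$ and $0<\eta_0\le1$, it states that
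$$
\mathbb E\sup_{\phi\in\Phi}\Big|\frac1n\sum_j\xi_j\phi_j\Big|\le C\Big(\eta_0+\frac1{\sqrt n}\int_{\eta_0}^2\sqrt{1+\ln\mathcal N(\eta,\Phi)}\,\mathrm d\eta\Big).\tag{1}
$$

### B.1 PROOF OF THE COMPRESSION LEMMA

***Proof of Lemma 1.*** We may discard zero vectors and rescale the others to unit length. Append a zero coordinate to each $c_i$, and associate with $A$ the matrix
$$
\rho=A^\top A\oplus(1-\|A\|_F^2).
$$
It is positive semidefinite with trace one, and $c_i^\top\rho c_i=\|Ac_i\|^2$. For a positive definite $\sigma$ of trace one, the relative entropy $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$ is nonnegative. Start from $\sigma=I/(S+1)$, for which it is at most $\ln(S+1)$.

Suppose that some $i$ has $|\sqrt p-\sqrt q|>\epsilon$, where $p=c_i^\top\rho c_i$ and $q=c_i^\top\sigma c_i>0$. Define $\hat p>0$ by
$$
\sqrt{\hat p}=\sqrt q+\frac\epsilon2\operatorname{sign}(p-q).
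$$
Put $t=\ln(\hat p/q)$. Replace $\sigma$ by $\sigma'=\exp(\ln\sigma+tc_ic_i^\top)/Z$, where $Z$ normalizes the trace.

The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$. It gives $Z\le1+(e^t-1)q=1+\hat p-q$. Since $\hat p$ lies between $p$ and $q$, we also have $tp\ge t\hat p$. Therefore
$$
D(\rho\|\sigma)-D(\rho\|\sigma')=tp-\ln Z\ge\hat p\ln\frac{\hat p}q-\hat p+q\ge(\sqrt{\hat p}-\sqrt q)^2=\frac{\epsilon^2}4.
$$
The last inequality uses $\ln(\hat p/q)\ge2(1-\sqrt{q/\hat p})$.

The process stops after at most $4\epsilon^{-2}\ln(S+1)$ updates. The final $\sigma$ is determined by the sequence of indices and signs, and $(c_i^\top\sigma c_i)^{1/2}$ is within $\epsilon$ of $\|Ac_i\|$ for every $i$. Classify $A$ by this sequence. ∎

### B.2 PROOF OF THE COVERING NUMBER BOUND

Fix the tasks, and choose densities $\mathrm d\mu_{P_j}/\mathrm d\mu$ that are everywhere at most $B$. Put
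$$
\ell_j(u,x)=\frac1{BK}\frac{\mathrm d\mu_{P_j}}{\mathrm d\mu}(x)\,\mathbb E_{P_j}[l(u,y)\mid x],
$$
and define $\ell_j'$ from $l'$ in the same way. Each $\ell_j$ is $\alpha$-regular with constant one. For $\vec x=(x_1,\dots,x_S)$, let
$$
\phi_j(f)=\min_{\|w\|\le1}\int\ell_j(\langle w,f(x)\rangle,x)\,\mathrm d\mu,\qquad
\phi_j^{\vec x}(f)=\min_{\|w\|\le1}\frac1S\sum_{i=1}^S\ell_j(\langle w,f(x_i)\rangle,x_i).
$$
The set $\Phi$ consists of the vectors $\phi(f)$.

**Lemma 2** *Let $S=\lceil\epsilon^{-2}\rceil$. Suppose that, for every $\vec x\in X^S$, the feature maps can be divided into at most $J$ classes such that $\max_j|\phi_j^{\vec x}(f)-\phi_j^{\vec x}(f')|\le\eta$ within each class. Then $\mathcal N(C\epsilon+\eta,\Phi)\le2J$.*

***Proof.*** Draw $\vec x\sim\mu^S$ and fix $f,j$. Consider the largest difference, over $\|w\|\le1$, between the two objectives above. Its mean is at most $C/\sqrt S$, by symmetrization, contraction and $\mathbb E\|\sum_i\xi_if(x_i)\|\le\sqrt S$. Its variance is at most $C/S$, by bounded differences. Hence, for a constant $C_0$,
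$$
\mathbb E\|\phi^{\vec x}(f)-\phi(f)\|_n^2\le C_0^2\epsilon^2.
$$

Take a maximal set of feature maps whose vectors $\phi(f)$ are pairwise more than $4C_0\epsilon+\eta$ apart. It is finite because $\Phi$ is bounded. By Markov's inequality and averaging, there is an $\vec x$ for which at least half of these maps satisfy $\|\phi^{\vec x}(f)-\phi(f)\|_n\le2C_0\epsilon$. No two such maps lie in one class. The set therefore has at most $2J$ members, and by maximality it gives a cover. ∎

***Proof of Proposition 1.*** Fix $\vec x\in X^S$ with $S=\lceil\epsilon^{-2}\rceil$, and let $r=\min\{d,\lceil\epsilon^{-2/\alpha}\rceil\}$.

Padding $f$ with zeros and rotating it do not change $\phi^{\vec x}(f)$. We may thus assume that $S^{-1}\sum_if(x_i)f(x_i)^\top$ is diagonal with decreasing entries. Write $f(x_i)=(p_i,q_i)$ with $p_i\in\mathbb R^r$. If $r=d$, the $q_i$ vanish. Otherwise, since the trace is at most one, all entries after the $r$-th are at most $1/r$. In both cases,
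$$
\frac1S\sum_i\langle b,q_i\rangle^2\le\epsilon^{2/\alpha}\qquad(\|b\|\le1).\tag{2}
$$

Fix an $\epsilon$-net inside the unit ball of $\mathbb R^r$, of size at most $(3/\epsilon)^r$, and a rounding map $a\mapsto\tilde a$ onto it. We classify $f$ in two stages. First record $\tilde p_1,\dots,\tilde p_S$. This list determines the vectors
$$
c_{j,\tilde a}=S^{-1/2}\big(\ell_j'(\langle\tilde a,\tilde p_i\rangle,x_i)\big)_{i\le S},
$$
one for each task $j$ and net point $\tilde a$. They have norm at most one. Then record the class that Lemma 1 assigns to $A=S^{-1/2}[q_1\cdots q_S]$ for these vectors. The number $J$ of classes satisfies
$$
\ln J\le Sr\ln\frac3\epsilon+\frac{4\ln(S+1)}{\epsilon^2}\ln\big(2n(3/\epsilon)^r+1\big)\le\frac{Cr}{\epsilon^2}\ln^2(en).
$$

Let $w=(a,b)$ have norm at most one. Put $u_i=\langle w,f(x_i)\rangle$ and $\tilde u_i=\langle\tilde a,\tilde p_i\rangle$. Both lie in $[-1,1]$, and $|u_i-\tilde u_i-\langle b,q_i\rangle|\le2\epsilon$. By (2) and $\alpha\le2$,
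$$
\frac1S\sum_i|u_i-\tilde u_i|^\alpha\le(2\epsilon+\epsilon^{1/\alpha})^\alpha\le9\epsilon.
$$
Expanding $\ell_j$ at $\tilde u_i$ now gives
$$
\Big|\frac1S\sum_i\ell_j(u_i,x_i)-\frac1S\sum_i\ell_j(\tilde u_i,x_i)-\langle b,Ac_{j,\tilde a}\rangle\Big|\le11\epsilon.
$$
The minimum over $b$ of the linear term is explicit. Thus $\phi_j^{\vec x}(f)$ is within $11\epsilon$ of
$$
\inf_{\|a\|\le1}\Big\{\frac1S\sum_i\ell_j(\langle\tilde a,\tilde p_i\rangle,x_i)-\sqrt{1-\|a\|^2}\,\|Ac_{j,\tilde a}\|\Big\}.
$$
This expression varies by at most $2\epsilon$ within a class. Apply Lemma 2 with $\eta=24\epsilon$. ∎

***Proof of Theorem 1.*** Symmetrize over the tasks, and apply (1) and Proposition 1 conditionally on them. For $n^{-1/2}\le\epsilon_0\le1$,
$$
\Delta_n\le CB\Big(\epsilon_0+\frac{\ln(en)}{\sqrt n}\int_{\epsilon_0}^1\frac{\min\{\sqrt d,\epsilon^{-1/\alpha}\}}{\epsilon}\,\mathrm d\epsilon\Big).
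$$
Taking $\epsilon_0=n^{-1/2}$ gives the first bound. The integral is also at most $2\epsilon_0^{-1/\alpha}$. Taking $\epsilon_0=(\ln^2(en)/n)^{\alpha/(2\alpha+2)}$ gives the second bound. If this value exceeds one, that bound follows from $|l|\le K$. ∎

### B.3 PROOF OF THE SPECTRALLY-NORMALIZED BOUNDS

***Proof of Theorem 2.*** Condition on the tasks. Both $\hat{er}_{\mathbf z}(\mathcal H_f)$ and $\hat{er}_{\mathbf P}(\mathcal H_f)$ are minima over $(w_1,\dots,w_n)$. Their difference is therefore at most the largest deviation of the pooled loss over these heads. Symmetrization, contraction and comparison with independent standard Gaussians $g_{ij}$ give
$$
\mathbb E\sup_f|\hat{er}_{\mathbf z}(\mathcal H_f)-\hat{er}_{\mathbf P}(\mathcal H_f)|\le\frac C{\sqrt{mn}}+C\,\mathbb E\sup_fZ(f),\qquad
Z(f)=\frac1{mn}\sum_j\Big\|\sum_ig_{ij}f(x_{ij})\Big\|.
$$

Fix the inputs and put $\|h\|_{\mathbf z}^2=(mn)^{-1}\sum_{ij}\|h(x_{ij})\|^2$. The functional $Z$ is subadditive. By the Cauchy–Schwarz inequality,
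$$
\mathbb EZ(h)\le\frac{\|h\|_{\mathbf z}}{\sqrt m},\qquad Z(h)\le\frac{\|g\|\,\|h\|_{\mathbf z}}{\sqrt{mn}},
$$
and $Z(h)$ is $\|h\|_{\mathbf z}/\sqrt{mn}$-Lipschitz in $g$. Theorem 3.3 of Bartlett et al. (2017) states, in this normalization, that $\mathcal F$ has an $\eta$-cover in $\|\cdot\|_{\mathbf z}$ of size at most $\exp(R^2/\eta^2)$.

Chain from the zero map through covers at scales $2^{-k}$, for $1\le k\le k_1=\lceil\log_2(2\sqrt{mn})\rceil$. At level $k$, there are at most $\exp(2\cdot4^kR^2)$ links, each of norm at most $3\cdot2^{-k}$. By Gaussian concentration, the expected maximum of $Z$ over them is at most
$$
\frac{3\cdot2^{-k}}{\sqrt m}+\frac{6R}{\sqrt{mn}}.
$$
The final remainder contributes at most $2^{-k_1}$ in expectation. Summing over $k$ and adding Theorem 1 proves the bound in expectation.

Changing one task together with its sample changes the supremum in the theorem by at most $2K/n$. Bounded differences gives the tail bound. ∎

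***Proof of Corollary 1.*** The excess of $er_Q(\mathcal H_{\hat f})$ is at most twice the supremum in Theorem 2. Given $\hat f$ and $P$, fitting the head costs at most $C/\sqrt s$ in expectation, by the first estimate in the proof of Lemma 2. ∎

### B.4 PROOF OF THE LOWER BOUNDS

We store a table of bits in a feature map, so that each task's optimal risk reveals one bit.

Write $l_\alpha(u,y)=h(u-y)$ and $\kappa=h'(1)\in[1,2]$. We use two properties of $h$. First, for $y=\pm1$ and $|u|\le1/2$, Taylor's theorem gives
$$
0\le h(u-y)-h(1)+\kappa yu\le2u^2\,\mathbf 1\{\alpha<2\}.\tag{3}
$$
Second,
$$
h(t_0+t)=h(t_0)+c_1t+\psi(t)\qquad(|t|\le1).\tag{4}
$$
For $\alpha<2$, this holds with $t_0=c_1=0$ and $\psi(t)=|t|^\alpha$. For $\alpha=2$, it holds with $t_0=-1/2$, $c_1=-1$ and $\psi(t)=\max\{t,0\}^2$. In both cases $\psi$ is convex and positively homogeneous of degree $\alpha$, and $\psi^{1/\alpha}$ is $1$-Lipschitz.

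**Step 1: the code.** Let $k\ge k_0$, where $k_0$ is a sufficiently large constant depending on $\alpha$. Put
$$
q=2^k,\qquad\Omega=\mathbb F_q^k,\qquad N=|\Omega|=2^{k^2}.
$$
Norms and inner products on $\mathbb R^\Omega$ are taken with respect to the uniform probability measure, and $\|\cdot\|$ there means the $L_2$ norm.

A *codeword* is a function $z(p)=(-1)^{\operatorname{Tr}g(p)}$ on $\Omega$. Here $g$ is a polynomial of total degree at most $q-2$, and $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. The codewords form a multiplicative group that contains $-1$.

These polynomials form a space of functions of dimension $\binom{q-2+k}{k}\ge N/k^k$. Hence there is a set $J\subset\Omega$, with $|J|\ge N/k^k$, on which a uniform codeword has independent uniform signs. Its signs at any two distinct points are also independent and uniform, since the space contains all affine functions.

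We have $\sum_{\lambda\in\mathbb F_q}\lambda^e=0$ for $0\le e\le q-2$. Restricting $g$ to a line therefore gives
$$
\prod_{\lambda\ne0}z(j+\lambda p)=z(j)\qquad(j,p\in\Omega).\tag{5}
$$

**Step 2: a decoding program.** Let $\zeta$ generate $\mathbb F_q^\times$. Define operators on $\mathbb R^\Omega$ by
$$
(D_zv)(p)=z(p)v(p),\qquad(V_jv)(p)=v(p+j),\qquad(Wv)(p)=v(\zeta p).
$$
In characteristic two, $(WV_jD_zV_jv)(p)=z(j+\zeta p)v(\zeta p)$. By (5), for $b=\pm1$,
$$
b\,(WV_jD_zV_j)^{q-1}\mathbf 1=b\,z(j)\,\mathbf 1.\tag{6}
$$

Fix a basis of $\Omega$ over $\mathbb F_2$. Then $V_j$ is a product of $k^2$ factors, each of which is the identity or translation by the corresponding basis vector. So the operator in (6) is a composition of $T=(q-1)(2k^2+2)+1$ steps of the form
$$
(S_tv)(p)=\big(U_t^{s_t(p)}v\big)(p),\qquad s_t(p)\in\{\pm1\}.
$$
The matrices $U_t^{+},U_t^{-}$ are signed permutations that do not depend on $z$, $j$ or $b$. In the *data steps*, which apply $D_z$, we have $U_t^\pm=\pm I$ and $s_t=z$. In every other step, $s_t$ is a constant determined by $(j,b)$. Each $S_t$ is itself a signed permutation.

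**Step 3: a convex energy that runs the program.** Put
$$
\Gamma=T^{-2},\qquad\beta=\Gamma/40,\qquad M=\begin{cases}(4/\beta)^{1/(2-\alpha)},&\alpha<2,\\2,&\alpha=2.\end{cases}
$$
For $|x|\le2$,
$$
\tfrac12\big[\psi(-2M+x)+\psi(-2M-x)\big]\le\psi(-2M)+\beta.\tag{7}
$$
For $\alpha<2$, this follows from $\psi''\le2M^{\alpha-2}$ on $(-\infty,-M]$. For $\alpha=2$, all three values of $\psi$ are zero.

Introduce variables $a,v_1,\dots,v_{T-1}\in\mathbb R^\Omega$, and set $v_0=v_T=\mathbf 1$. In the data steps, replace $s_t$ by the variable $a$. For $1\le t\le T$, $p\in\Omega$ and $\sigma,\tau\in\{\pm1\}$, define
$$
\mathcal R_{t,p,\sigma,\tau}=M(\sigma s_t(p)-1)+\tau\,(v_t-U_t^\sigma v_{t-1})(p).
$$
Let $\mathcal E_{j,b}(a,v)$ be the average of $\psi(\mathcal R_{t,p,\sigma,\tau})$ over all four indices. Put $\mathcal E_0=\psi(-2M)/2$.

**Lemma 3** *For every codeword $z$ and all $a,v$,*
$$
\mathcal E_{j,b}(a,v)\ge\mathcal E_0+\Gamma\,\mathbf 1\{z(j)\ne b\}-4M^2\|a-z\|.
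$$
*If $z(j)=b$, there are sign vectors $v_t$ with $\mathcal E_{j,b}(z,v)\le\mathcal E_0+\beta$.*

***Proof.*** First take $a=z$. The offset $M(\sigma s_t(p)-1)$ is zero for $\sigma=s_t(p)$ and equals $-2M$ for the other $\sigma$. In the first case, use $\frac12[\psi(x)+\psi(-x)]\ge|x|^\alpha/2$. In the second, use convexity. This gives
$$
\mathcal E_{j,b}(z,v)\ge\mathcal E_0+\frac1{4T}\sum_{t=1}^T\|v_t-S_tv_{t-1}\|_\alpha^\alpha.
$$

If $z(j)\ne b$, then $S_T\cdots S_1v_0=-v_T$ by (6). The steps are isometries, so $\sum_t\|v_t-S_tv_{t-1}\|_\alpha\ge2$. By Jensen's inequality, the last term of the display is at least $\frac14(2/T)^\alpha\ge\Gamma$.

If $z(j)=b$, choose $v_t=S_tv_{t-1}$, which is consistent with $v_T=\mathbf 1$. The terms with zero offset vanish, and (7) bounds the others.

For general $a$, put $E=\mathcal E_0+\Gamma\mathbf 1\{z(j)\ne b\}\le(2M)^\alpha$. Since $\psi^{1/\alpha}$ is $1$-Lipschitz, Minkowski's inequality gives
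$$
\mathcal E_{j,b}(a,v)^{1/\alpha}\ge E^{1/\alpha}-M\|a-z\|.
$$
The function $\max\{x,0\}^\alpha$ is $4M$-Lipschitz on $(-\infty,2M]$, which completes the proof. ∎

**Step 4: tasks and feature maps.** Put
$$
\Lambda_0=\frac{8M^4}{\beta},\qquad\eta^2=\frac{\beta}{2\Lambda_0},\qquad\theta=\frac{\eta}{4M\sqrt{TN}},\qquad\gamma=\frac{\theta^\alpha}{2}.
$$
For large $k$, we can choose $H$ to be a power of four such that
$$
\Lambda:=\frac{\kappa}{T\sqrt H\,\theta^\alpha}\in[\Lambda_0,2\Lambda_0).
$$
Let $\mathcal I=[H]\times J$. The quantities $T,M,1/\eta,\Lambda$ are all $e^{O(k)}$, so
$$
H=N^\alpha e^{\pm O(k)},\qquad|\mathcal I|=N^{1+\alpha}e^{\pm O(k\ln k)},\qquad\gamma\Gamma=N^{-\alpha/2}e^{-O(k)}.\tag{8}
$$

Parametrize the heads $w\in\mathbb R^{TN}$ by $(a,v)$, scaling the coordinates so that
$$
\|w\|^2=(1-\eta^2)\|a\|^2+\frac{\eta^2}T\sum_{t=1}^{T-1}\|v_t\|^2.
$$
Every sign-valued $(a,v)$ has $\|w\|\le1$. Conversely, $\|w\|\le1$ implies $\|a\|^2\le1+2\eta^2\le2$ and $|v_t(p)|\le\sqrt{TN}/\eta$.

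Let $(\chi_r(x))_{r,x\in[H]}$ be a Hadamard matrix. A *table* is a list $Z=(z_1,\dots,z_H)$ of codewords. Call it *good* if
$$
\Big|\sum_r\chi_r(x)z_r(p)\Big|\le\frac{T\sqrt H}4\qquad\text{for all }x,p.
$$
By Hoeffding's inequality, a uniform table fails to be good with probability at most $2HNe^{-T^2/32}\le1/20$.

The input space has two parts, $X_1=[H]$ and $X_2=\{(t,p,\sigma,\tau)\}$. The common marginal gives mass $1/2$ to each part and is uniform within it. We define a feature map $f_Z$ for each good table and a task $P_{r,j,b}$ for each $(r,j)\in\mathcal I$ and $b=\pm1$. The labels are deterministic and do not depend on $Z$.

- For $x\in X_1$, the label is $\chi_r(x)$, and $f_Z(x)$ is defined by
$$
\langle w,f_Z(x)\rangle=\frac1{T\sqrt H}\sum_{r'}\chi_{r'}(x)\langle a,z_{r'}\rangle.
$$
Goodness gives $\|f_Z(x)\|\le\sqrt2/4<1/2$.

- For $x\in X_2$, the quantity $\mathcal R_x$ is affine in $w$, and its linear part does not depend on the task. Let $\langle w,f_Z(x)\rangle$ be $\theta$ times that linear part. Let the label be $-t_0$ minus $\theta$ times the constant part. The residual $u-y$ is then $t_0+\theta\mathcal R_x$.

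We check the ranges on $X_2$. On the unit ball, the linear part has absolute value at most $M\sqrt{2N}+2\sqrt{TN}/\eta\le1/(2\theta)$. The constant part has absolute value at most $2M+2\le1/(2\theta)$. Hence $\|f_Z(x)\|\le1/2$, the labels lie in $[-1,1]$, and $|\theta\mathcal R_x|\le1$.

The average of $\mathcal R_x$ over $X_2$ is $-M$ for every head and task. By (3), (4) and the orthogonality of the $\chi_r$, the risk of the head $w$ over $f_Z$ on $P_{r,j,b}$ equals
$$
c_0+\gamma\big[\Lambda(1-\langle a,z_r\rangle)+\mathcal E_{j,b}(a,v)-\mathcal E_0\big]+e.\tag{9}
$$
The constant $c_0$ is the same for all tasks, tables and heads. The remainder $e$ is nonnegative. When $a=z_r$, it is at most
$$
e_r(Z):=\frac{\mathbf 1\{\alpha<2\}}{T^2H}\sum_{r'}\langle z_r,z_{r'}\rangle^2.
$$
For a uniform table and $r'\ne r$, pairwise independence gives $\mathbb E\langle z_r,z_{r'}\rangle^2=1/N$. By (8), for large $k$,
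$$
\mathbb E\,e_r(Z)\le\mathbf 1\{\alpha<2\}(H^{-1}+N^{-1})\le\gamma\beta.\tag{10}
$$

On the unit ball, $1-\langle a,z_r\rangle\ge\frac12\|a-z_r\|^2-\eta^2$. Consequently
$$
\Lambda(1-\langle a,z_r\rangle)-4M^2\|a-z_r\|\ge-\frac{8M^4}\Lambda-\Lambda\eta^2\ge-2\beta.
$$
Lemma 3 and (9) now give, for every good $Z$,
$$
er_{P_{r,j,b}}(\mathcal H_{f_Z})\ge c_0+\gamma\big(\Gamma\,\mathbf 1\{z_r(j)\ne b\}-2\beta\big),\tag{11}
$$
$$
er_{P_{r,j,b}}(\mathcal H_{f_Z})\le c_0+\gamma\beta+e_r(Z)\qquad\text{if }z_r(j)=b.\tag{12}
$$

Let $\mathcal F=\{f_Z:Z\text{ good}\}$. For any table $Z$, let $Q_Z$ be uniform on the tasks $P_{r,j,z_r(j)}$ with $(r,j)\in\mathcal I$.

***Proof of Theorem 3(b).*** Take the least $k\ge k_0$ with $|\mathcal I|\ge2n$. Draw $Z$ uniformly, draw the tasks from $Q_Z$, and let the rule return $f_{Z'}$.

At least half of the indices in $\mathcal I$ are unobserved. Given the observations, their bits are independent and uniform. The fraction $F$ of indices on which $Z'$ and $Z$ disagree therefore has mean at least $1/4$. Hence $\mathbb E[F\,\mathbf 1\{Z\text{ good}\}]\ge1/5$. By (10)–(12),
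$$
\mathbb E\Big[\mathbf 1\{Z\text{ good}\}\big(er_{Q_Z}(\mathcal H_{f_{Z'}})-er_{Q_Z}(\mathcal H_{f_Z})\big)\Big]\ge\gamma\Big(\frac\Gamma5-4\beta\Big)=\frac{\gamma\Gamma}{10}.
$$
Some good $Z$ thus has at least this expected excess risk.

Consecutive values of $N$ differ by a factor $e^{O(k)}$. So (8) and the minimality of $k$ give $k=O(\sqrt{\ln n})$ and $N=n^{1/(1+\alpha)}e^{\pm O(k\ln k)}$. Substituting in (8) proves the claim. ∎

***Proof of Theorem 3(a).*** Suppose first that some $k\ge k_0$ has $TN\le d$ and $|\mathcal I|\le n$. Take the largest such $k$. Draw $Z$ uniformly and draw $n$ tasks from $Q_Z$. Let $n_i$ count the occurrences of the index $i\in\mathcal I$, and put $\nu_i=n_i/n-1/|\mathcal I|$. The counts are independent of $Z$.

Choose a table, depending only on the counts, whose entry at each $i\in\mathcal I$ is the sign of $\nu_i$, with the sign of zero taken to be $1$. Multiply $Z$ by it entrywise to obtain $Z'$. Then $Z'$ is uniform and independent of the counts. The tables $Z'$ and $-Z'$ are good together, and they have the same values $e_r$.

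If $\nu_i>0$, then $Z'$ agrees with $Z$ at $i$ and $-Z'$ does not. If $\nu_i<0$, the roles are exchanged. When $Z'$ is good, (11) and (12) therefore give
$$
(\hat{er}_{\mathbf P}-er_{Q_Z})(\mathcal H_{f_{-Z'}})-(\hat{er}_{\mathbf P}-er_{Q_Z})(\mathcal H_{f_{Z'}})\ge\sum_{i=(r,j)}|\nu_i|\big(\gamma(\Gamma-3\beta)-e_r(Z')\big).
$$
The left side is at most twice the supremum defining the task term. Since $n\ge|\mathcal I|\ge2$, the second and fourth moments of the binomial distribution give $\mathbb E\sum_i|\nu_i|\ge c\sqrt{|\mathcal I|/n}$. Using independence, (10) and (8), we obtain
$$
\mathbb E_Z\,\Delta_n(\mathcal F,Q_Z)\ge c\gamma\Gamma\sqrt{|\mathcal I|/n}\ge\sqrt{N/n}\;e^{-O(k\ln k)}.
$$
The maximality of $k$ gives $N\ge\min\{d,n^{1/(1+\alpha)}\}e^{-O(k\ln k)}$, and again $k=O(\sqrt{\ln n})$. This proves the claim in this case.

If no such $k$ exists and $n$ is large, then $d$ is bounded by a constant. Let $X=\{1,2\}$ with the uniform marginal. For $i=1,2$, let $f_i(x)=\mathbf 1\{x=i\}$, and let the task $P^i$ have labels $f_i(x)$. Then
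$$
er_{P^i}(\mathcal H_{f_i})=0,\qquad er_{P^{3-i}}(\mathcal H_{f_i})=h(1)/2.\tag{13}
$$
The uniform environment on these two tasks has $\Delta_n\ge c/\sqrt n$, which suffices. ∎

### B.5 PROOF OF THE RATE FOR LEAST SQUARES

***Proof of Theorem 4.*** We apply Lemma 2 with $B=1$ and $K=4$. Fix $n^{-1/2}\le\epsilon\le1$ and $\vec x\in X^S$, and put
$$
A=S^{-1/2}[f(x_1)\cdots f(x_S)],\qquad c_j=S^{-1/2}\big(\mathbb E_{P_j}[y\mid x_i]\big)_{i\le S},\qquad b_j=Ac_j,\qquad\Sigma=AA^\top+\epsilon I.
$$
Up to a term independent of $f$ and an error of at most $\epsilon$, the quantity $-4\phi_j^{\vec x}(f)$ equals
$$
\Psi_j(f)=\max_{\|w\|\le1}\big(2\langle b_j,w\rangle-w^\top\Sigma w\big)=\min_{\lambda\ge0}\big(\lambda+b_j^\top(\Sigma+\lambda I)^{-1}b_j\big).
$$
The second equality is Lagrangian duality. The minimizing $\lambda$ satisfies $\|(\Sigma+\lambda I)^{-1}b_j\|\le1$.

The spectrum of $\Sigma$ lies in $[\epsilon,2]$. For each power of two $\tau\in[\epsilon,2]$, let $\Pi_\tau$ be the spectral projection of $\Sigma$ for the interval $(\tau/2,\tau]$. For $k\ge0$, put
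$$
N_{\tau,k,j}=\big\|\big((I-\Sigma/\tau)^k\Pi_\tau\big)^{1/2}Ac_j\big\|.
$$
Expanding in a geometric series on each interval gives
$$
b_j^\top(\Sigma+\lambda I)^{-1}b_j=\sum_\tau\sum_{k\ge0}\frac{\tau^k}{(\tau+\lambda)^{k+1}}N_{\tau,k,j}^2.\tag{14}
$$
Since $N_{\tau,k,j}^2\le2^{-k}\|\Pi_\tau b_j\|^2$, the terms with $k>k_1=\lceil2\log_2(1/\epsilon)\rceil$ sum to at most $2^{-k_1}/\epsilon\le\epsilon$.

There are at most $C\ln^2(en)$ pairs $(\tau,k)$ with $k\le k_1$. For each pair, the matrix multiplying $c_j$ has Frobenius norm at most one. Apply Lemma 1 to it with the vectors $c_1,\dots,c_n$, and take the common refinement of the resulting partitions. The number of classes satisfies $\ln J\le C\epsilon^{-2}\ln^4(en)$.

Let $f,f'$ lie in one class, and let $\lambda$ be optimal for $\Psi_j(f)$. For $f$, we have $N_{\tau,k,j}\le\|\Pi_\tau b_j\|\le\tau+\lambda$. Passing to $f'$ therefore increases each retained term of (14) by at most
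$$
\frac{4\epsilon(\tau+\lambda)+4\epsilon^2}{\tau+\lambda}\le8\epsilon.
$$
Using this $\lambda$ for $f'$ gives $\Psi_j(f')\le\Psi_j(f)+C\epsilon\ln^2(en)$. The reverse inequality follows by symmetry.

Lemma 2 yields $\ln\mathcal N(\eta,\Phi)\le C\eta^{-2}\ln^8(en)$ for $C\ln^2(en)/\sqrt n\le\eta\le2$. Symmetrization and (1) give the upper bound.

For the lower bound, use the two tasks in (13), with $h(1)=1$. Give them probabilities $(1\pm t)/2$, in either order, where $t=1/(4\sqrt n)$. Selecting the wrong feature map costs $t/2$. The Kullback–Leibler divergence between the two laws of the training tasks is at most $3nt^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Every rule thus errs with probability at least $1/4$ in one of the two environments. ∎

## C MORE DETAILED COMPARISONS WITH RELATED WORKS

### C.1 COMPARISON WITH THE BOUNDS OF GUAN & LU (2022)

Their Theorem 5 has a network term of order $1/\sqrt{mn}$ and a head term of order $1/\sqrt m$. Theorem 2 has terms of the same two orders, up to a logarithm, together with a task term that does not depend on the network. Their assumption and ours are incomparable. Theirs permits disjoint input supports but forces equal optimal risks. Ours restricts the inputs and permits arbitrary optimal risks.

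Their Remark 2 regards the covering number of the optimal risks as out of reach of norm-based methods. Proposition 1 bounds its empirical version, for dominated tasks, using only the norms of the features and the heads.

The tasks in Theorem 3 are related in their sense, by bijections that leave the input fixed. Indeed, two of our tasks are interchanged by swapping their two labels above each $x$. Without closure, even this strong form of relatedness cannot improve the exponent.

### C.2 COMPARISON WITH OTHER BOUNDS FOR REPRESENTATION LEARNING

The learning-to-learn bound of Maurer et al. (2016) needs no overlap and permits nonlinear heads. Its task term grows with the complexity of the feature class. Theorem 1 is stronger for dominated environments when that complexity is large compared with $n^{1/(1+\alpha)}$, complexity being measured so that their term reads $\sqrt{\text{complexity}/n}$.

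The bounds of Du et al. (2021) and Tripuraneni et al. (2020) can be faster than ours, and they cover a prescribed target task. They require a common representation that generates the labels, as well as sufficiently diverse training tasks. Corollary 1 concerns a random new task and needs neither condition. Theorem 3(b) shows that, without such conditions, a term with our exponent is unavoidable in any guarantee for selecting a representation that is uniform over feature families and $\alpha$-regular losses.
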